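# The largest number variance in non-Hermitian symplectic random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the number of eigenvalues in a set can fluctuate in the non-Hermitian symplectic ensemble of size $N\ge2$. The supremum of its variance, over all Borel sets and all weight functions, lies between $\frac18N\log N$ and $\frac18N(\log N+10)$. For complex matrices the same supremum is $N/4$. The upper bound also holds for Hermitian and circular $\beta=4$ ensembles with an arbitrary weight.

## 1. Introduction

Eigenvalues of a quaternion matrix come in conjugate pairs. Keeping one from each pair, and allowing a general weight in the formula of Ginibre (1965), one obtains the joint density

$$P_N(z_1,\dots,z_N)\propto\prod_{k<\ell}|z_k-z_\ell|^2|z_k-\bar z_\ell|^2\prod_{\ell=1}^N|z_\ell-\bar z_\ell|^2\,w^2(z_\ell,\bar z_\ell).\tag{1}$$

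By a weight we mean any measurable $w^2\ge0$, possibly depending on $N$, for which $\int(1+|z|)^{4N-4}|z-\bar z|^2w^2\,d^2Z$ is positive and finite. Here $z=x+iy$ and $d^2Z=dx\,dy$. Let $\mathcal N_A$ be the number of the $z_\ell$ in a Borel set $A$.

For complex matrices ($\beta=2$), the determinantal structure makes $\mathcal N_A$ a sum of $N$ independent Bernoulli variables (Hough *et al* 2006). Its variance therefore exceeds neither its mean nor $N/4$, for any weight. Finely subdivided sets approach the value $N/4$.

At $\beta=4$, Kanzieper (2002) expressed all correlation functions of Eq. (1) through a single prekernel, again for any weight. However, his connected two-point function is a difference of two nonnegative terms, and the prekernel involves the inverse of an indefinite matrix. No variance bound can be read off from these formulas.

More is known for special weights. For radial weights the moduli of the eigenvalues are distributed as independent variables (Dubach 2021), and Akemann, Byun, Ebke and Schehr (2023) obtained the counting statistics of centred discs. Najnudel and Virág (2021) bounded the number variance of intervals in the Gaussian and circular $\beta$-ensembles.

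The closest earlier work concerns the circular symplectic ensemble with constant weight. Jiang and Matsumoto (2015) proved that $\mathbb E|\sum_\ell e^{ik\theta_\ell}|^2\le Ck\log(k+1)$, and that this order is attained at $k=N$. The same logarithm is familiar in the lattice version of that ensemble (Mehta and Mehta 1975, Gebhard and Vollhardt 1987), which describes the ground state of the spin chain of Haldane (1988) and Shastry (1988). These results rest on explicit solutions. We know of no published bound of the correct order for arbitrary weights and sets.

We prove such a bound with the optimal constant. To leading order, no weight in the plane produces larger fluctuations than the Haldane–Shastry gas.

Section 2 states the results. Section 3 derives the upper bounds from two estimates on the prekernel, which are proved in Section 4. Section 5 constructs asymptotically extremal weights and examines the Gaussian weight. Section 6 concludes.

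## 2. Number variance at $\beta=4$

**Theorem.** *Let $N\ge2$.*

*(i) For every weight and every real measurable $\varphi$ with $|\varphi|\le1$,*

$$\operatorname{Var}\sum_{\ell=1}^N\varphi(z_\ell)\le\frac N2(\log N+10).\tag{2}$$

*(ii) For every weight and every Borel set $A$, with $m=\mathbb E\mathcal N_A$,*

$$\operatorname{Var}\mathcal N_A\le m(\log_+m+10).\tag{3}$$

*(iii) There is a sequence of smooth compactly supported weights and of sets along which*

$$\mathbb E\mathcal N_A\to\frac N2,\qquad\operatorname{Var}\mathcal N_A\to\frac N4\sum_{j=1}^N\frac1{2j-1}>\frac N8\log N.\tag{4}$$

Taking $\varphi=2\cdot\mathbf 1_A-1$ in (i), we conclude that

$$\frac N8\log N<\sup_{w,A}\operatorname{Var}\mathcal N_A\le\frac N8(\log N+10).\tag{5}$$

Part (iii) also shows that the order $m\log m$ in (ii) is optimal.

To state the estimates behind the theorem, reflect all points into the upper half-plane $\mathbb H$. Their law becomes proportional to

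$$\prod_{k<\ell}|z_k-z_\ell|^2|z_k-\bar z_\ell|^2\prod_\ell d\mu(z_\ell),\qquad d\mu=4y^2\,[w^2(z,\bar z)+w^2(\bar z,z)]\,d^2Z.\tag{6}$$

Let $\mathcal P_n$ denote the polynomials of degree at most $n$. We use the following result of Kanzieper (2002). The skew product

$$\langle f,g\rangle=\int\frac{f(z)g(\bar z)-f(\bar z)g(z)}{z-\bar z}\,d\mu(z)$$

is nondegenerate on $\mathcal P_{2N-1}$, its Pfaffian being a nonzero multiple of the partition function. The prekernel $\kappa(z,z')$ is the real antisymmetric polynomial, of degree at most $2N-1$ in each variable, satisfying

$$\langle\kappa(\cdot,z),f\rangle=f(z),\qquad f\in\mathcal P_{2N-1}.\tag{7}$$

Relative to $\mu$, the density and the connected two-point function are

$$\varrho(z)=\frac{\kappa(z,\bar z)}{z-\bar z},\qquad C(z,z')=\frac{|\kappa(z,z')|^2-|\kappa(z,\bar z')|^2}{4yy'}.\tag{8}$$

We also need the known representation (see Akemann and Basile 2007)

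$$L(z,z'):=\frac{\kappa(z,z')}{z-z'}=c\,\mathbb E[F(z)F(z')],\qquad F(t)=\prod_{\ell=1}^{N-1}(t-z_\ell)(t-\bar z_\ell).\tag{9}$$

Here $c>0$, and the average is over the ensemble of $N-1$ points with the same $\mu$. At $z'=\bar z$ this is the definition of the density, and these values determine the polynomial. In particular,

$$\Lambda(g)=\iint L(z,\bar z')g(z)\overline{g(z')}\,d\mu\,d\mu=c\,\mathbb E\Big|\int Fg\,d\mu\Big|^2$$

is a nonnegative Hermitian form of trace $N$ on $L^2(\mu)$.

Equations (7)–(9) depend continuously on finitely many moments of $\mu$. They therefore remain valid when $\mu$ consists of finitely many atoms in $\mathbb H$, at least $2N$ in number. We call such measures *discrete*. Define the increasing concave $C^1$ function

$$\Theta(s)=\begin{cases}2+s/4,&0\le s\le2,\\[2pt] \frac52+\frac12\log(s/2),&s\ge2.\end{cases}$$

**Proposition.** *Let $\mu$ be discrete. For every $a\in\mathbb H$,*

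$$\int|L(z,\bar a)|^2d\mu(z)\le2\varrho(a).\tag{10}$$

*If $0\le\varphi\le1$ and $m=\int\varphi\varrho\,d\mu$, then for every $g\in L^2(\mu)$,*

$$\Lambda(\sqrt\varphi\,g)\le\Theta(m)\|g\|^2.\tag{11}$$

Thus the largest eigenvalue of $\Lambda$ is at most $\frac12\log N+O(1)$, uniformly in $\mu$.

## 3. Derivation

We have

$$\operatorname{Var}\sum_\ell\varphi(z_\ell)=\mathbb E\sum_\ell\varphi(z_\ell)^2+V,\qquad V=\iint\varphi(z)\varphi(z')C(z,z')\,d\mu\,d\mu,\tag{12}$$

where in $V$ the function $\varphi$ is replaced by the $w^2$-weighted average of $\varphi(z)$ and $\varphi(\bar z)$. Parts (i) and (ii) follow, respectively, from

$$V\le N\big(\Theta(N)+\tfrac32\big)\qquad\text{if }|\varphi|\le1,\tag{13}$$

$$V\le m\big(2\Theta(m)+1+2\sqrt2\big)\qquad\text{if }0\le\varphi\le1,\quad m=\int\varphi\varrho\,d\mu.\tag{14}$$

By Eq. (6), $V$ and $m$ are continuous functions of the moments of order at most $4N-4$ of $\mu$ and $\varphi\mu$. We may therefore restrict $\mu$ to a large compact set, divide this set into small cells, and replace each cell by an atom carrying the average of $\varphi$. Hence it suffices to treat discrete $\mu$, as we do until Section 5. All operators below are then finite matrices.

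The same approximation covers any measure on the closed half-plane with these moments and at least $N$ support points: move the atoms slightly upwards and, if necessary, add atoms of small mass. So (i) and (ii) also hold for the gas $\prod_{k<\ell}|x_k-x_\ell|^4\prod d\mu(x_\ell)$ on the line and, by stereographic projection, on the circle.

### 3.1. An identity of Christoffel–Darboux type

Introduce the symmetric bilinear form

$$(f,g)=\frac12\int[f(z)g(\bar z)+f(\bar z)g(z)]\,d\mu.$$

With $t$ denoting the polynomial variable, the definitions give

$$\langle tf,g\rangle-\langle f,tg\rangle=2(f,g).$$

Let $u$ be the real monic polynomial of degree $2N$ that is skew-orthogonal to $\mathcal P_{2N-1}$. Write $\kappa_z(t)=\kappa(t,z)$, and let $v(z)$ be its coefficient of $t^{2N-1}$. Since $t\kappa_z-v(z)u\in\mathcal P_{2N-1}$, Eq. (7) yields

$$\langle t\kappa_z,\kappa_{z'}\rangle=z'\kappa(z,z')+v(z)u(z').$$

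Adding the same relation with $z$ and $z'$ exchanged, we obtain

$$(z-z')\kappa(z,z')+2(\kappa_z,\kappa_{z'})=u(z)v(z')+v(z)u(z').\tag{15}$$

### 3.2. A decomposition of the two-point function

At each atom choose a phase $e(z)$, $|e(z)|=1$, such that $e(z)v(z)$ is real. For a real polynomial $f$, define real components by $e(z)f(z)=f_0(z)+if_1(z)$. Then

$$v_1=0,\qquad(tf)_0=xf_0-yf_1,\qquad(tf)_1=xf_1+yf_0.$$

Taking components in both variables defines real kernels $\kappa_{ij}$ and $L_{ij}$. Set

$$S_j(z,z')=\frac{\kappa_{1j}(z,z')}{y},\qquad G=S_0S_0^T+S_1S_1^T,\qquad B=2G-S_0-S_0^T,$$

where the products are those of integral operators on real $L^2(\mu)$. Antisymmetry of $\kappa$ gives

$$\kappa_{01}(z,z')=-y'S_0(z',z),\qquad\kappa_{11}(z,z')=-y'S_1(z',z).$$

Put $\xi=x-x'$. The $11$ component of Eq. (15) has zero right side because $v_1=0$. It reads $\xi\kappa_{11}+y\kappa_{01}-y'\kappa_{10}+2yy'G=0$, or

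$$\xi\kappa_{11}=-yy'B.\tag{16}$$

From $\kappa=(z-z')L$ we get

$$\kappa_{00}=\xi L_{00}-yL_{10}+y'L_{01},\qquad\kappa_{10}=\xi L_{10}+yL_{00}+y'L_{11}.\tag{17}$$

On the diagonal $L_{00}+L_{11}=\varrho$, so these equations imply

$$B(z,z)=0,\qquad G(z,z)=S_0(z,z)=\varrho(z).\tag{18}$$

In components, Eq. (8) says that $C=-(\kappa_{00}\kappa_{11}-\kappa_{01}\kappa_{10})/(yy')$. Substituting Eqs. (16) and (17), we arrive at

$$\begin{aligned}C(z,z')={}&L_{00}(z,z')B(z,z')-S_0(z,z')S_0(z',z)\\&-L_{01}(z,z')S_1(z,z')-L_{01}(z',z)S_1(z',z).\end{aligned}\tag{19}$$

### 3.3. The variance bounds

For $0\le\varphi\le1$ and a kernel $T$, write $\|T\|_\varphi^2=\iint\varphi(z)\varphi(z')|T|^2d\mu\,d\mu$. By Eq. (18),

$$\|S_0\|_\varphi^2+\|S_1\|_\varphi^2\le m.\tag{20}$$

Let $\tilde F$ be an independent copy of $F$, and put $X_i=\int\varphi F_i\tilde F_i\,d\mu$. Equation (9) gives $\|L_{ij}\|_\varphi^2=c^2\mathbb E[X_iX_j]$. Since $X_0+X_1=\operatorname{Re}\int\varphi F\overline{\tilde F}\,d\mu$, Eq. (10) yields

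$$\sum_{i,j}\|L_{ij}\|_\varphi^2=c^2\mathbb E(X_0+X_1)^2\le\|L(z,\bar z')\|_\varphi^2\le2m,\qquad\|L_{01}\|_\varphi^2\le\frac m2.\tag{21}$$

The last inequality uses $4X_0X_1\le(X_0+X_1)^2$.

*Proof of Eq. (13).* Apply Eqs. (20) and (21) to the constant function $1$, for which $m=N$. For any $|\varphi|\le1$, the last three terms of Eq. (19) contribute to $V$ at most

$$\|S_0\|_{\rm HS}^2+2\|L_{01}\|_{\rm HS}\|S_1\|_{\rm HS}\le N+\|L_{01}\|_{\rm HS}^2\le\tfrac32N.$$

The first term contributes $\operatorname{Tr}(\varphi L_{00}\varphi B)$. For real $f$,

$$0\le\int f\,L_{00}f\,d\mu=c\,\mathbb E\Big(\operatorname{Re}\int efF\,d\mu\Big)^2\le\Lambda(ef).$$

Hence $0\le\varphi L_{00}\varphi\le\Theta(N)$ as an operator, by Eq. (11). Moreover,

$$\int f\,Bf\,d\mu\ge2\|S_0^Tf\|^2-2\|f\|\,\|S_0^Tf\|\ge-\tfrac12\|f\|^2.$$

The form of $B$ is nonnegative on $\ker S_0^T$, which has codimension at most $2N$. Thus $B$ has at most $2N$ negative eigenvalues, none below $-\frac12$. Its trace is zero by Eq. (18), so its positive part has trace at most $N$. Consequently $\operatorname{Tr}(\varphi L_{00}\varphi B)\le N\Theta(N)$. ∎

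*Proof of Eq. (14).* Insert $B=2G-S_0-S_0^T$ into Eq. (19). Since $G$ is a nonnegative operator, Eqs. (11) and (18) bound its contribution by

$$2\operatorname{Tr}\big[(\sqrt\varphi L_{00}\sqrt\varphi)(\sqrt\varphi\,G\sqrt\varphi)\big]\le2m\Theta(m).$$

By Eqs. (20) and (21), the remaining terms contribute at most

$$2\|L_{00}\|_\varphi\|S_0\|_\varphi+2\|L_{01}\|_\varphi\|S_1\|_\varphi+\|S_0\|_\varphi^2\le(2\sqrt2+1)m.\qquad∎$$

## 4. Estimates on the prekernel

### 4.1. Multiplication by a Blaschke factor

Fix $a\in\mathbb H$ and set

$$\eta=\operatorname{Im}a,\qquad b(z)=\frac{z-a}{z-\bar a},\qquad p(z)=\frac{2\eta}{|z-\bar a|^2}.$$

We first prove that, for all $g$,

$$-\|bg\|^2\le\Lambda(g)-\Lambda(bg)\le\|g\|^2.\tag{22}$$

The argument combines a shift with the min–max principle, much as Gérard and Kappeler (2021) do for the Benjamin–Ono Lax operator.

Write $f^\#(t)=\overline{f(\bar t)}$, and consider on $\mathcal P_{2N-1}$ the Hermitian form

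$$H(f)=i\langle f,f^\#\rangle=\int\frac{|f(z)|^2-|f(\bar z)|^2}{2y}\,d\mu.$$

It is nondegenerate and changes sign under $\#$, so its signature is $(N,N)$. By Eq. (7), its reproducing kernel is $K(z,z')=-i\kappa(z,\bar z')$.

Given a positive function $\omega$, diagonalise $H$ in a basis $\psi_j$ orthonormal in $L^2(\omega\mu)$. Then

$$K(z,z')=\sum_{j=1}^{2N}\frac{\psi_j(z)\overline{\psi_j(z')}}{d_j},\qquad d_1\ge\dots\ge d_N>0>d_{N+1}\ge\dots\ge d_{2N}.\tag{23}$$

For $f\in\mathcal P_{2N-2}$, the relation $|z-\bar a|^2-|z-a|^2=4y\eta$ gives

$$H((t-\bar a)f)-2\eta\|f\|^2=\int|z-a|^2\,\frac{|f(z)|^2-|f(\bar z)|^2}{2y}\,d\mu,$$

$$H((t-a)f)+2\eta\|f\|^2=\int|z-\bar a|^2\,\frac{|f(z)|^2-|f(\bar z)|^2}{2y}\,d\mu.$$

Each right side is a Hermitian form on a space of dimension $2N-1$, and changes sign under $\#$. Its positive and negative indices are equal, hence at most $N-1$. It therefore has both a nonnegative and a nonpositive subspace of dimension $N$. The min–max principle gives two conclusions.

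(a) For $\omega=p$, we have $d_N\ge1$.

(b) If $|b|^2\omega<p$, the form $H(f)+\int\omega|f|^2d\mu$ is negative definite on an $N$-dimensional space of polynomials vanishing at $a$. In particular, $d_{N+1}<-1$.

Now put $h=\sqrt{2\eta}\,g/(z-\bar a)$, so that $|h|^2=p|g|^2$. Since

$$1-b(z)\overline{b(z')}=\frac{-2i\eta(z-\bar z')}{(z-\bar a)(\bar z'-a)},$$

Eq. (23) gives

$$\Lambda(g)-\Lambda(bg)=\sum_j\frac1{d_j}\Big|\int\psi_jh\,d\mu\Big|^2.$$

By Bessel's inequality, $\sum_j|\int\psi_jh\,d\mu|^2\le\int(p/\omega)|g|^2d\mu$. The upper bound in Eq. (22) follows from (a). The lower bound follows from (b) with $\omega=p/(|b|^2+\varepsilon)$ and $\varepsilon\to0$.

*Proof of Eq. (10).* Take $\omega=p$, so that both (a) and (b) apply. The form $H(f)+\int p|f|^2d\mu$ has signature $(N,N)$. Its reproducing kernel at $a$ is orthogonal to all polynomials vanishing at $a$, and hence to a maximal negative subspace. The form is therefore nonnegative on this kernel, that is,

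$$\sum_j\frac{|\psi_j(a)|^2}{d_j+1}\ge0.$$

Subtract this from $K(a,a)$ and use $0<d_j(d_j+1)\le2d_j^2$:

$$K(a,a)\ge\sum_j\frac{|\psi_j(a)|^2}{d_j(d_j+1)}\ge\frac12\sum_j\frac{|\psi_j(a)|^2}{d_j^2}=\frac12\int p\,|K(z,a)|^2d\mu.$$

This is Eq. (10), because $K(a,a)=2\eta\varrho(a)$ and $p|K(z,a)|^2=2\eta|L(z,\bar a)|^2$. ∎

### 4.2. The largest eigenvalue

To prove Eq. (11), we combine a second variation with a centre-of-mass condition. This device goes back to Hersch (1970), and we use it as Frank and Lieb (2012) do for the Hardy–Littlewood–Sobolev inequality. The functional below resembles that of the logarithmic Sobolev inequality of Beckner (1992).

Replace $\Lambda(g)$ by $\Lambda(\sqrt\varphi\,g)$ and $\varrho$ by $\varphi\varrho$, keeping the same names. Since $0\le\varphi\le1$, the new form and its kernel still satisfy Eqs. (22) and (10), and now $\int\varrho\,d\mu=m$. We claim that

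$$J(g):=\Lambda(g)-\int_{g\ne0}|g|^2\,\Theta\big(\varrho/|g|^2\big)\,d\mu\le0\qquad\text{whenever }\|g\|=1.\tag{24}$$

Equation (11) then follows from Jensen's inequality.

The functional $J$ is continuous on a finite-dimensional sphere, so it has a maximiser $g$. Suppose that $J(g)>0$. From now on we work on the atoms where $g\ne0$. Put $s=\varrho/|g|^2$, and let $d\nu=|g|^2d\mu$, a probability measure.

*First variation.* Denoting the operator of the form by $\Lambda$ as well, we have

$$\Lambda g=Wg,\qquad W=\Theta(s)-s\Theta'(s)+\gamma,$$

with a Lagrange multiplier $\gamma$. Pairing with $g$ gives $\gamma=J(g)+\int s\Theta'(s)\,d\nu>0$. Since $\Theta-s\Theta'\ge2$, we conclude that $W>2$.

By Eq. (10) and the Cauchy–Schwarz inequality, $W|g|=|\Lambda g|\le\sqrt{2\varrho}$. Hence $s\ge W^2/2>2$, and only the logarithmic branch of $\Theta$ occurs near $g$.

*Second variation.* Define the Hermitian form

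$$\mathcal E(\chi)=\int W|\chi|^2d\nu-\Lambda(\chi g).$$

For real $\chi$ with $\int\chi\,d\nu=0$, the vector $\chi g$ is tangent to the sphere. Along $g(1+\varepsilon\chi)$, the coefficient of $\varepsilon^2$ in $J-\gamma\|\cdot\|^2$ equals $\int\chi^2d\nu-\mathcal E(\chi)$. Maximality therefore requires

$$\mathcal E(\chi)\ge\int\chi^2d\nu.\tag{25}$$

*Centre of mass.* For $a=a_0+i\eta$, set $D=(x-a_0)^2+y^2+\eta^2$. The function $\int\log(D/\eta)\,d\nu$ tends to infinity as $a$ leaves compact subsets of $\mathbb H$. Choose $a$ to minimise it. A direct calculation gives

$$k:=\frac{2b}{1+|b|^2}=-\eta\,(\partial_\eta-i\partial_{a_0})\log(D/\eta),$$

so $\int k\,d\nu=0$. Also $|k|<1$. Applying Eq. (25) to the real and imaginary parts of $k$, we obtain

$$\tfrac12\big[\mathcal E(k)+\mathcal E(\bar k)\big]\ge\int|k|^2d\nu.\tag{26}$$

*Contradiction.* Put $\chi_+=2/(1+|b|^2)$ and $\chi_-=|b|^2\chi_+$. Then

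$$k=b\chi_+,\qquad b\bar k=\chi_-,\qquad\chi_++\chi_-=2,\qquad\chi_+^2+\chi_-^2=4-2|k|^2.$$

Apply the upper bound in Eq. (22) to $\chi_+g$, and the lower bound to $\bar kg$:

$$\Lambda(kg)\ge\Lambda(\chi_+g)-\int\chi_+^2d\nu,\qquad\Lambda(\bar kg)\ge\Lambda(\chi_-g)-\int\chi_-^2d\nu.$$

For real $\chi$, expanding $\Lambda((\chi-1)g)\ge0$ gives $\Lambda(\chi g)\ge\int W(2\chi-1)\,d\nu$. Therefore

$$\Lambda(kg)+\Lambda(\bar kg)\ge\int\big(2W-4+2|k|^2\big)\,d\nu,$$

and so

$$\tfrac12\big[\mathcal E(k)+\mathcal E(\bar k)\big]\le\int\big[|k|^2-(W-2)(1-|k|^2)\big]\,d\nu<\int|k|^2d\nu.$$

This contradicts Eq. (26). The proposition, and with it parts (i) and (ii) of the theorem, are proved. ∎

## 5. Weights with large fluctuations

### 5.1. Finite $N$: proof of part (iii)

We start from the half-filled lattice gas mentioned in the introduction. Its solution is classical, but we include the short calculation that we need. Let

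$$\theta_j=\frac{\pi(j+\frac12)}N-\pi,\qquad\mu_0=\sum_{j=0}^{2N-1}\cos^{4N-4}(\theta_j/2)\,\delta_{\tan(\theta_j/2)}.$$

With $\mu_0$ in place of $\mu$, Eq. (6) gives the labels $j_1,\dots,j_N$ probability proportional to $\prod_{k<\ell}\sin^4[\pi(j_k-j_\ell)/2N]$. The confluent Vandermonde determinant and de Bruijn's formula (Mehta 2004) yield

$$\mathbb E\prod_\ell\big(1+\varepsilon(-1)^{j_\ell}\big)\propto\operatorname{Pf}\Big[(l-k)\sum_{j=0}^{2N-1}\big(1+\varepsilon(-1)^j\big)e^{i\pi j(k+l)/N}\Big]_{k,l},$$

where $k,l\in\mathbb Z+\frac12$ and $|k|,|l|<N$.

An entry vanishes unless $k+l\in\{0,\pm N\}$. The matrix thus splits into blocks $\{k,-k,N-k,k-N\}$ with $0<k<N/2$. For odd $N$ there is one further block, independent of $\varepsilon$. Evaluating the $4\times4$ Pfaffians and normalising at $\varepsilon=0$, we find

$$\mathbb E\prod_\ell\big(1+\varepsilon(-1)^{j_\ell}\big)=\prod_{0<k<N/2}\Big(1+\varepsilon^2\frac{(N-2k)^2}{4k(N-k)}\Big).$$

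Let $Y=\sum_\ell(-1)^{j_\ell}$. The coefficients of $\varepsilon$ and $\varepsilon^2$ on the left are $\mathbb EY$ and $\frac12\mathbb E(Y^2-N)$. Hence

$$\mathbb EY=0,\qquad\mathbb EY^2=\sum_{0<k<N}\frac{N^2}{4k(N-k)}=N\sum_{j=1}^N\frac1{2j-1}.$$

Replace each atom of $\mu_0$ by a smooth bump of the same mass, supported in a small nearby disc in $\mathbb H$. Dividing by $4y^2$ produces a smooth compactly supported weight. Let $A$ be the union of the discs with even labels. As the discs shrink to the atoms, $\mathcal N_A$ converges in law to $(N+Y)/2$. Since $\sum_{j\le N}(2j-1)^{-1}>\frac12\log(2N+1)$, this proves Eq. (4). ∎

### 5.2. Gaussian weight at weak non-Hermiticity

The logarithm already appears in the limiting process of the Gaussian ensemble with $\tau=1-\alpha^2/2N$ and fixed $\alpha>0$. Kanzieper (2002) gives its weight and, up to an immaterial sign, its prekernel:

$$w^2=e^{-\pi^2y^2/\alpha^2},\qquad\kappa(z,z')=\frac{\pi^{3/2}}{4\alpha^3}\int_0^1e^{-\alpha^2\lambda^2}\sin[\pi\lambda(z-z')]\,\frac{d\lambda}\lambda.$$

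Gaussian integration over the imaginary parts shows that the real parts have density $\frac12$ and connected two-point function

$$\frac1{32}\,\mathrm{p.v.}\!\int_{-1}^1\!\int_{-1}^1\frac{(\lambda-\lambda')^2}{\lambda\lambda'}\,e^{-\alpha^2\sigma^2/2+i\pi\sigma(x-x')}\,d\lambda\,d\lambda',\qquad\sigma=\lambda+\lambda'.$$

The fraction equals $\sigma(1/\lambda+1/\lambda')-4$. Integrating at fixed $\sigma$, we get

$$\operatorname{Var}\sum_\ell\varphi(x_\ell)=\frac14\int\Big|\int\varphi(x)e^{i\pi\sigma x}dx\Big|^2\big[1-e^{-\alpha^2\sigma^2/2}b_2(\sigma)\big]\,d\sigma.$$

Here $b_2(\sigma)=1-\frac{|\sigma|}2+\frac{|\sigma|}4\log\big|1-|\sigma|\big|$ for $|\sigma|<2$, and $b_2=0$ otherwise. This is the usual symplectic form factor (Mehta 2004).

Let $A$ be the union of the strips $2j\le x<2j+1$, $1\le j\le n$, so that $m=n/2$. The squared Fourier transform is

$$\Big(\frac{2\sin(\pi\sigma/2)}{\pi\sigma}\Big)^2\frac{\sin^2\pi n\sigma}{\sin^2\pi\sigma}.$$

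The bounded part of the form factor contributes $O(n)$, by Plancherel's theorem. At each of $\sigma=\pm1$, the Fejér kernel integrates $-\log|1-|\sigma||$ to $n\log n+O(n)$. In the limiting process, therefore,

$$\operatorname{Var}\mathcal N_A=\frac{e^{-\alpha^2/2}}{\pi^2}\,m\log m+O(m),\qquad m\to\infty.$$

## 6. Conclusions

The Pfaffian solution of the symplectic ensemble controls number fluctuations for every weight. Compared with $\beta=2$, the loss is exactly one logarithm: the largest variance is $\frac18N\log N+O(N)$. The constant combines two bounds. The operator $\Lambda$ has norm at most $\frac12\log N+O(1)$, and the positive part of $B$ has trace at most $N$.

The logarithm requires the support to approach the real axis or infinity. Indeed, if $|b|\le r<1$ on the support of $\mu$ for some $a$, iterating Eq. (22) gives $\Lambda(g)\le\|g\|^2/(1-r^2)$. Section 3.3 then bounds the variance in Eq. (2) by $N[(1-r^2)^{-1}+\frac52]$.

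We have not determined the term of order $N$ in Eq. (5). In particular, it remains open whether the value in Eq. (4) is the exact supremum for every $N$.
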